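# ALMOST EVERYWHERE HÖLDER STABILITY IN MULTICRITERIA LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicriteria location problems with $\ell\ge2$ demand points in $\mathbb R^n$, $n\ge2$, are studied over a fixed feasible region which is only assumed to be closed. For $C^3$ gauges with positively curved unit spheres, the sets of Pareto and weak Pareto optimal solutions are shown to be Hölder continuous at almost every configuration of demand points, with every exponent less than $1/n$. If $\ell\ge n$, the threshold $1/n$ is best possible for every family of such gauges. For gauges which are only strictly convex, continuity is shown to hold outside countably many Lipschitz hypersurfaces.

2020 *Mathematics Subject Classification.* 90B85, 90C29, 90C31.

*Key words and phrases.* multicriteria location problem, gauge, nonconvex feasible region, Pareto optimality, Hölder stability.

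## 1 Introduction and preliminaries

Let $n,\ell\ge2$ and $I\equiv\{1,\dots,\ell\}$. For $i\in I$, let $\gamma_i$ be a gauge, that is, the Minkowski functional of a compact convex subset of $\mathbb R^n$ with the origin in its interior. Let $X\subset\mathbb R^n$ be nonempty and closed. For demand points $d=(d_1,\dots,d_\ell)\in\mathbb R^{n\ell}$, we consider the problem

$$(\mathrm P_d)\qquad\left|\begin{array}{ll}\min& f(x,d)\equiv(\gamma_1(x-d_1),\dots,\gamma_\ell(x-d_\ell))\\ \text{s.t.}&x\in X.\end{array}\right.$$

Kon [6] interprets $d_i$ as the preference of a customer and $X$ as the set of products that a company can make. Since preferences are estimated from data, he asks how the Pareto optimal solutions of the estimated problem differ from the true ones. He proves that the solution mappings are continuous when every weak Pareto optimal solution is strictly Pareto optimal. He verifies this hypothesis for strictly convex gauges and convex $X$.

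Forbidden zones, networks and discrete attributes all make $X$ nonconvex. Kon's hypothesis can then fail on an open set of parameters (Example 1), and the solution sets can jump. We ask how often they jump, and how fast the error decreases when they do not.

For a single demand point, these are classical questions on nearest points in closed sets. For strictly convex norms, the nearest point is unique outside countably many Lipschitz hypersurfaces; see Erdős [3], Stechkin [9] and Zajíček [12]. In the Euclidean case it is differentiable almost everywhere [1]. These results do not apply directly to Pareto sets, because scalarization gives uncountably many problems, each with its own exceptional set.

For several criteria, stability is known for most problems in the sense of Baire category [10], [11], which gives neither a statement about measure nor a rate. Hölder estimates for minimal points are known under growth conditions [2]. Smoothed analysis bounds the expected number of Pareto optima of binary problems [7]. Recent stability results for scalar location problems with gauges are in [4]. We know of no earlier rate for $(\mathrm P_d)$ which is valid for all closed feasible regions.

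In this paper, the following results are proved. The terms are defined below.

- The problem is stable at almost every $d$, for every closed $X$, if and only if all gauges are strictly convex. The exceptional parameters then lie on countably many Lipschitz hypersurfaces (Theorem 2).
- For regular gauges, every closed $X$ and almost every $d$, an error $\varepsilon$ in the demand points moves the solution sets by $O((\varepsilon\log^3(1/\varepsilon))^{1/n})$ (Theorem 3).
- For regular gauges and $\ell\ge n$, no fixed bound of order $o(\varepsilon^{1/n})$ is valid in this sense (Theorem 4). In particular, the critical exponent for regular gauges in the plane is $1/2$ for every $\ell\ge2$.

For $\ell<n$ we obtain two bounds on the critical exponent, which do not coincide. Perturbations of the gauges and of $X$ are estimated in Theorem 5.

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball and vol for Lebesgue (outer) measure, and we put $\|d\|\equiv\max_i|d_i|$. Inequalities between vectors are componentwise. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

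**Definition 1.** (See [6].) For $x\in X$, put $S(x,d)\equiv\{y\in X:f(y,d)\le f(x,d)\}$. The point $x$ is called

(i) *Pareto optimal* if $f(\cdot,d)$ is constant on $S(x,d)$;

(ii) *weak Pareto optimal* if no $y\in X$ *strictly dominates* it, that is, satisfies $f(y,d)<f(x,d)$;

(iii) *strictly Pareto optimal* if $S(x,d)=\{x\}$.

The sets of these solutions are denoted by $MS(d)$, $WMS(d)$ and $SMS(d)$, respectively. Thus $SMS(d)\subset MS(d)\subset WMS(d)$.

**Definition 2.** A gauge $\gamma$ is *strictly convex* if its unit sphere contains no segment. It is *regular* if, on $\mathbb R^n\setminus\{0\}$, it is of class $C^3$ and $\gamma^2$ has positive definite Hessian.

For example, every ellipsoid with the origin in its interior, not necessarily at its center, defines a regular gauge.

**Definition 3.** Problems with data $(X^j,\gamma_i^j,d^j)$ *converge* to $(\mathrm P_d)$ if $d^j\to d$, $\gamma_i^j\to\gamma_i$ uniformly on the Euclidean unit sphere, and the nonempty closed sets $X^j$ converge to $X$ in the Painlevé–Kuratowski sense [8]. We call $(\mathrm P_d)$ *stable* if, for every such sequence, both solution sets $MS^j$ and $WMS^j$ converge to $WMS(d)$ in the Hausdorff distance.

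**Definition 4.** The *modulus of stability* is
$$\omega(d,\varepsilon)\equiv\sup\{\operatorname{dist}(x,MS(d'')):x\in WMS(d'),\ \|d'-d\|\le\varepsilon,\ \|d''-d\|\le\varepsilon\}.$$

The modulus bounds the Hausdorff distance between any two of the sets $MS(d')$, $WMS(d')$ with $\|d'-d\|\le\varepsilon$. Since $f$ is Lipschitz, the corresponding sets of optimal values differ by at most $C(\omega(d,\varepsilon)+\varepsilon)$. We therefore state the results for solutions only.

Throughout the paper,
$$k\equiv\min\{\ell,n\}-1,\qquad \alpha\equiv\frac{n+k}{n(2k+1)},\qquad \beta\equiv\min\Big\{n,\ \frac{n+\ell+1}{2},\ 2\ell-1\Big\}.$$
If $\ell\ge n$, then $\alpha=1/\beta=1/n$.

## 2 Auxiliary results

First, we give a criterion for stability. The compactness arguments follow those in [6].

**Lemma 1.** (i) $WMS(d)$ is compact. Each $S(x,d)$ is compact and meets $MS(d)$.

(ii) For each $R>0$, intersecting $X$ with a sufficiently large closed ball changes neither $MS(d)$ nor $WMS(d)$ for $\|d\|\le R$.

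(iii) Let a sequence of problems converge to $(\mathrm P_d)$. Then the sets $WMS^j$ are uniformly bounded, and their cluster points lie in $WMS(d)$. If $x^j\in X^j$, $x^j\to x$, and $U$ is an open set containing $S(x,d)$, then $S^j(x^j,d^j)\subset U$ for large $j$.

*Proof.* Gauges have compact sublevel sets, and a minimizer of $\sum_i\gamma_i(\cdot-d_i)$ on $S(x,d)$ is Pareto optimal. Fix $x_0\in X$. For $\|d\|\le R$, it strictly dominates every point outside a large ball, and hence every point that is no better than one of these. Also, strict domination is an open condition. This proves (i) and (ii).

In (iii), boundedness follows in the same way by approximating $x_0$ with points of $X^j$. If $y\in X$ strictly dominated a cluster point, then approximations of $y$ would strictly dominate points of $WMS^j$, which is impossible. Finally, the sets $S^j(x^j,d^j)$ are uniformly bounded and their cluster points lie in $S(x,d)$. □

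**Lemma 2.** Assume that every open ball with rational center and radius which meets $WMS(d)$ contains $S(x,d)$ for some $x\in X$. Then $(\mathrm P_d)$ is stable, and $SMS(d)$ is dense in $WMS(d)$.

*Proof.* Consider a convergent sequence of problems. By Lemma 1 (i) and (iii), each such ball meets $MS^j$ for large $j$. Covering $WMS(d)$ by finitely many small balls and using the first assertion of (iii), we obtain stability.

For $r>0$, the set of $x\in WMS(d)$ with $\operatorname{diam}S(x,d)<r$ is relatively open by (iii). It is dense by the assumption and (i), since $y\in S(x,d)$ implies $S(y,d)\subset S(x,d)$. The intersection of these sets over $r=1,\frac12,\frac13,\dots$ is $SMS(d)$, so Baire's theorem applies. □

The next lemma is a form of Stechkin's device [9] of moving a point toward its nearest point.

**Lemma 3.** Let $\gamma$ be strictly convex, $u\in\mathbb R^n$ and $r>0$. There exists $\eta>0$ such that
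$$\gamma((1-t)u+v+te)>\gamma((1-t)u+te)$$
whenever $0<t\le1$, $|e|\le\eta$, $|v|\ge r$ and $\gamma(u+v)\ge\gamma(u)$.

*Proof.* Take $g\in\partial\gamma(u+v)$. Then $\langle g,\cdot\rangle\le\gamma$, with equality at $u+v$. Hence
$$\gamma((1-t)u+v)\ge\langle g,(1-t)(u+v)+tv\rangle\ge(1-t)\gamma(u)+t\langle g,v\rangle.$$
Moreover, $\langle g,v\rangle\ge\gamma(u+v)-\gamma(u)\ge0$, and this lower bound tends to infinity with $|v|$. If $\langle g,v\rangle=0$, then $\gamma$ is constant on $[u,u+v]$, which is impossible. Since $\partial\gamma$ is bounded and has closed graph, $\langle g,v\rangle\ge c$ for all admissible $v$ and $g$. It suffices to take $2\eta\operatorname{Lip}(\gamma)<c$. □

Next, we prepare the quantitative results. **In the rest of this section, all gauges are regular.** Put $q_i\equiv\gamma_i^2/2$ and $H_i\equiv\nabla^2q_i$. Since $H_i$ is $C^1$ and positively homogeneous of degree zero, there are $0<a\le b$ such that, for $u,u'\ne0$,
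$$a\,\mathrm{Id}\le H_i(u)\le b\,\mathrm{Id},\qquad \|H_i(u')-H_i(u)\|\le C\frac{|u'-u|}{|u|}.\tag{1}$$
Thus $\nabla q_i$ is a bi-Lipschitz bijection of $\mathbb R^n$ fixing $0$, and $H_i(u)u=\nabla q_i(u)$. For $x\ne y$, put
$$D_i(x,y,d)\equiv q_i(y-d_i)-q_i(x-d_i),\qquad m(x,y,d)\equiv\frac{\max_iD_i(x,y,d)}{|y-x|}.$$
The point $y$ strictly dominates $x$ exactly when $m<0$. The function $m$ is $b$-Lipschitz in $d$, however close $x$ and $y$ are.

Given a center $z\in\mathbb R^n$, let $\mathcal D_z\equiv\{d:d_i\ne z,\ i\in I\}$. On $\mathcal D_z$, define
$$p_i\equiv\nabla q_i(z-d_i),\quad e_i\equiv\frac{p_i}{|p_i|},\quad \mu\equiv\min_i|p_i|,\quad \sigma\equiv\min_{|v|=1}\sum_i|\langle e_i,v\rangle|.$$
Put $\kappa\equiv a/(8b)$. The main tool is one flow of the demand points which strengthens, all at once, the dominations of points near $z$ by more distant points. It moves the demand points away from $z$ and tilts each normal $e_i$ toward the sum of the normals. The tilting is modeled on the dilation of ordering cones in [5].

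**Lemma 4.** There are constants $c_0,C>0$ and $0<\theta\le1/8$, depending only on the gauges, and for each $z$ a flow $\varphi_t$ on $\mathcal D_z$, with the following properties.

(i) For $|t|\le2$, $\varphi_t$ multiplies volumes and each distance $|z-d_i|$ by at most $C$.

(ii) Let $d\in\mathcal D_z$, $x\ne y$ and $|x-z|\le2\kappa|y-x|$. Put $m(t)\equiv m(x,y,\varphi_td)$ and $\lambda\equiv c_0\mu(d)\sigma(d)+|y-x|$. If $0\le s\le t\le2$ and $m(s)\le\theta\lambda$, then
$$m(t)\le m(s)-\lambda(t-s)/4.$$

*Proof.* Put $W\equiv\sum_je_j$. In the bi-Lipschitz coordinates $(p_1,\dots,p_\ell)$, define the flow by
$$\dot p_i=Kp_i+|p_i|W,$$
where $K>0$ is chosen below. Since $|\dot p_i|\le(K+\ell)|p_i|$, the flow exists for all times, and $|p_i|$ changes by a bounded factor for $|t|\le2$. The divergence is $\sum_i\big((K+1)n+\sum_{j\ne i}\langle e_i,e_j\rangle\big)$, which is bounded. This proves (i).

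We have $\dot e_i=W-\langle e_i,W\rangle e_i$. Hence, for fixed $v$, the function $\Sigma=\sum_i|\langle e_i,v\rangle|$ satisfies $|\dot\Sigma|\le2\ell\Sigma$ almost everywhere. Consequently, for some $c_0>0$,
$$(\mu\sigma)(\varphi_td)\ge c_0(\mu\sigma)(d),\qquad0\le t\le2.\tag{2}$$

Now put $v=y-x$ and $\xi=x-z$, so that $b|\xi||v|\le a|v|^2/4$. Fix $i$ and a time, and put
$$u=z-d_i,\qquad \delta=\nabla q_i(u+\xi+v)-\nabla q_i(u+\xi).$$
Then $|\delta|\le b|v|$, and
$$\dot D_i=\langle\delta,\dot u\rangle=K\langle\delta,u\rangle+|p_i|\langle\delta,H_i(u)^{-1}W\rangle.$$
Strong convexity gives
$$\langle\nabla q_i(u+\xi),v\rangle+\tfrac a2|v|^2\le D_i\le\langle\nabla q_i(u+\xi+v),v\rangle-\tfrac a2|v|^2.$$
The left inequality implies
$$\langle p_i,v\rangle\le D_i-\tfrac a4|v|^2.\tag{3}$$
The right inequality and Euler's identity $\langle\nabla q_i(w),w\rangle=2q_i(w)$ imply
$$\langle\delta,u\rangle=2D_i-\langle\nabla q_i(u+\xi+v),v\rangle-\langle\delta,\xi\rangle\le D_i-\tfrac a4|v|^2.$$
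Since $\delta=\int_0^1H_i(u+\xi+rv)v\,dr$, (1) gives $|\delta-H_i(u)v|\le C|v|^2/|u|$. As $|p_i|\le b|u|$, it follows that
$$|p_i|\langle\delta,H_i(u)^{-1}W\rangle\le|p_i|\langle W,v\rangle+C_1|v|^2,$$
with $C_1$ independent of $K$. Choose $K=4(C_1+1)/a$. Then
$$\dot D_i\le KD_i+|p_i|\langle W,v\rangle-|v|^2.\tag{4}$$

Put $\theta=\min\{a/4,1/(4\ell),1/(4K)\}$. Consider a time at which $m\le\theta(\mu\sigma+|v|)$. By (3), $\langle e_j,v\rangle\le\theta\sigma|v|$ for all $j$. Therefore
$$\langle W,v\rangle=2\sum_j\max\{\langle e_j,v\rangle,0\}-\sum_j|\langle e_j,v\rangle|\le-\tfrac12\sigma|v|.$$
By (4), $\dot D_i\le-\frac14(\mu\sigma+|v|)|v|$ for all $i$ at that time.

In view of (2), all the functions $D_i/|v|$ thus have derivative at most $-\lambda/4$ at any time in $[0,2]$ at which their maximum is at most $\theta\lambda$. The maximum cannot cross this level upward, and (ii) follows. □

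The next lemma is needed only when $\ell<n$.

**Lemma 5.** Let $G:\mathbb R^n\to\mathbb R^k$ have an $L$-Lipschitz derivative, and put $\tau(x)\equiv\min_{|w|=1}|DG(x)^Tw|$. Let $A$ be a bounded open set which meets each fiber of $G$ in a set of diameter at most $h>0$. Let $A'$ be the union of $A$ and the balls $U_x\equiv B(x,\tau(x)/(2L))$, $x\in A$. Then
$$\operatorname{vol}A\le C(n,L)\int_{A'}(h/\tau)^{n-k}.$$

*Proof.* We may assume that $\tau>0$ almost everywhere on $A$. Fix $x\in A$ with $\tau(x)>0$. Let $J=DG(x)$, let $J^+$ be its pseudoinverse, and let $P$ be the orthogonal projection onto $\ker J$.

Since $\|J^+\|=1/\tau(x)$, the mapping $\Psi=P+J^+G$ satisfies $\|D\Psi-\mathrm{Id}\|\le1/2$ on $U_x$. So it is bi-Lipschitz there. The set $\Psi(A\cap U_x)$ meets each translate of $\ker J$ in a set of diameter at most $h$. As $\tau$ is $L$-Lipschitz, Fubini's theorem gives
$$\operatorname{vol}(A\cap U_x)\le Ch^{n-k}\tau(x)^k\le C\int_{B(x,\tau(x)/(10L))}(h/\tau)^{n-k}.$$
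By Vitali's covering lemma, there is a disjoint family of the smaller balls whose fivefold enlargements $U_x$ cover $A\cap\{\tau>0\}$. Summing over this family proves the lemma. □

Now let $X\subset B(0,R)$ be compact and $0<\rho\le1/2$. Let $N(\rho)$ be the least number of balls of radius $\rho$ which cover $X$, and put
$$\Lambda(\rho)\equiv\begin{cases}N(\rho)&\text{if }\ell>n,\\ N(\rho)\log(1/\rho)&\text{if }\ell=n,\\ \rho^{-\beta}&\text{if }\ell<n.\end{cases}$$
In all cases $\Lambda(\rho)\le C\rho^{-\beta}\log(1/\rho)$.

Fix a maximal $\kappa\rho$-separated subset $Z$ of $X$. It has at most $CN(\rho)$ points. For $z\in Z$, put
$$X_z\equiv\{x\in X:|x-z|\le\kappa\rho\},\qquad Y_z\equiv X\setminus B(z,\rho),$$
$$\Phi_z(d)\equiv\max_{x\in X_z}\min_{y\in Y_z}m(x,y,d),$$
with $\Phi_z\equiv+\infty$ if $Y_z$ is empty. The sets $X_z$ cover $X$, and each finite $\Phi_z$ is $b$-Lipschitz. For $x\in X_z$ and $y\in Y_z$, we have $|y-x|\ge\rho/2$, so Lemma 4 (ii) applies.

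**Theorem 1.** In this setting, for every $\varepsilon>0$,
$$\operatorname{vol}\{d:\|d\|\le R,\ |\Phi_z(d)|\le\varepsilon\text{ for some }z\in Z\}\le C\varepsilon\Lambda(\rho),$$
where $C$ depends only on the gauges and $R$.

*Proof.* Put
$$E_z=\{d\in\mathcal D_z:\|d\|\le R,\ |\Phi_z(d)|\le\varepsilon\},\qquad V_z=\bigcup_{1\le t\le2}\varphi_{-t}E_z.$$
The sets $V_z$ are $\sigma$-compact and lie in a fixed bounded ball $Q\subset\mathbb R^{n\ell}$. The complement of $\mathcal D_z$ is null, so it suffices to bound $\sum_z\operatorname{vol}E_z$.

Fix $d\in V_z$ and put $\lambda_0=c_0\mu(d)\sigma(d)+\rho/2$. We claim that $\{t\in[1,2]:\varphi_td\in E_z\}$ has diameter at most $C\varepsilon/\lambda_0$. This is trivial if $\varepsilon>\theta\lambda_0$. Otherwise, let $s<t$ belong to the set. For every $x\in X_z$ there is $y\in Y_z$ with $m(x,y,\varphi_sd)\le\varepsilon$. Lemma 4 gives
$$-\varepsilon\le\Phi_z(\varphi_td)\le\varepsilon-\lambda_0(t-s)/4,$$
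which proves the claim. By Lemma 4 (i) and Fubini's theorem,
$$\operatorname{vol}E_z\le C\int_1^2\operatorname{vol}(\varphi_{-t}E_z)\,dt\le C\varepsilon\int_{V_z}\frac{1}{\mu\sigma+\rho}.\tag{5}$$

(i) First, let $\ell\ge n$. Use polar coordinates for each $p_i$. On $Q$ the integrand is at most $C\mu^{-1}(\sigma+\rho)^{-1}$. The factor $\mu^{-1}$ depends only on the radii, and its integral is bounded because $n\ge2$.

For $0<\eta<1$, take an $\eta$-net of the unit sphere with at most $C\eta^{1-n}$ points. If $\sigma\le\eta$, some point $v$ of the net satisfies $|\langle e_i,v\rangle|\le2\eta$ for all $i$. Thus the set of $(e_1,\dots,e_\ell)$ with $\sigma\le\eta$ has measure at most $C\eta^{\ell-n+1}$. Hence the last integral in (5) is at most $C$ if $\ell>n$, and at most $C\log(1/\rho)$ if $\ell=n$. Summation over $Z$ proves this case.

(ii) Next, let $\ell<n$, so that $k=\ell-1$. We may assume $\varepsilon<\rho/16$, since otherwise $\varepsilon\rho^{-\beta}\ge1/16$. Put $T(d)=\{z\in Z:d\in V_z\}$. By (5),
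$$\sum_z\operatorname{vol}E_z\le\frac{C\varepsilon}{\rho}\int_Q\#T.\tag{6}$$

Fix $d\in Q$. For each $z\in T(d)$, there are $t\in[1,2]$ and $x_z\in X_z$ such that $m(x_z,y,\varphi_td)\ge-\varepsilon$ for all $y\in Y_z$. Then
$$m(x_z,y,d)>\theta|y-x_z|,\qquad y\in Y_z.\tag{7}$$
Indeed, otherwise Lemma 4 would give $m(x_z,y,\varphi_td)\le(\theta-\frac14)|y-x_z|\le-\rho/16$.

Put $G(x)=(q_i(x-d_i)-q_\ell(x-d_\ell))_{i\le k}$. If $z,z'\in T(d)$ and $|z-z'|\ge2\rho$, then (7) applies to $x_z,x_{z'}$ in both orders. So the numbers $D_i(x_z,x_{z'},d)$ have maximum above $\theta|x_z-x_{z'}|^2$ and minimum below $-\theta|x_z-x_{z'}|^2$. Consequently, for all $z,z'\in T(d)$,
$$|x_z-x_{z'}|^2\le C\big(\rho^2+|G(x_z)-G(x_{z'})|\big).\tag{8}$$
The set $G(X)$ is covered by $C\rho^{-2k}$ cubes of side $\rho^2$. By (8) and the separation of $Z$, each cube contains $G(x_z)$ for at most $C$ centers $z$. Hence
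$$\#T(d)\le C\rho^{-2k}.\tag{9}$$

For a second estimate, put $A=\bigcup_{z\in T(d)}B(z,\rho)$. Since $G$ is uniformly Lipschitz on bounded sets, (8) shows that $A$ meets each fiber of $G$ in a set of diameter at most $C\sqrt\rho$. By Lemma 5,
$$\#T(d)\le C\rho^{-n}\operatorname{vol}A\le C\rho^{-(n+k)/2}\int_{B(0,C)}\tau(x)^{k-n}\,dx.$$
For fixed $x$ and $d_\ell$, the $i$-th row of $DG(x)$ is a bi-Lipschitz function of $d_i$. An $\eta$-net of the unit sphere of $\mathbb R^k$ shows that, in a bounded set of $k\times n$ matrices, those with $\tau\le\eta$ have measure at most $C\eta^{1-k}\eta^n$. Thus the integral of $\tau^{k-n}$ over $d\in Q$ is bounded uniformly in $x$, and
$$\int_Q\#T\le C\rho^{-(n+k)/2}.\tag{10}$$
Since $\beta=1+\min\{2k,(n+k)/2\}$ for $\ell<n$, the theorem follows from (6), (9) and (10). □

Finally, we give local coordinates for the proof of optimality.

**Lemma 6.** There are $r>0$, a nonzero linear function $g$ on $\mathbb R^n$, a nonempty open set $\Omega\subset\mathbb R^{n\ell}$, and uniformly bi-Lipschitz $C^1$ charts
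$$\Theta_d:\{(s,w)\in\mathbb R^k\times\mathbb R^{n-k}:|s|<r,\ |w|<r\}\to B(0,1),\qquad d\in\Omega,$$
with the following properties, where $x=\Theta_d(s,w)$ and $y=\Theta_d(s',w')$.

(i) We have
$$\max_{i\le k+1}D_i(x,y,d)=\Gamma_d(s,s')+|w'|^2-|w|^2.$$
Here $\Gamma_d(s,s)=0$. For each unit vector $e$, the function $t\mapsto\Gamma_d(s,s+te)$, $t\ge0$, is Lipschitz with derivative in $[c,C]$.

(ii) If $\ell>n$, so that $w$ is a scalar, then $D_i(x,y,d)\le C|s'-s|-c(w-w')$ for $i>n$ and $w'\le w$.

(iii) For each interval $J$ in a fixed neighborhood of $0$, the set $\{s:|s|<r/2,\ g(\Theta_d(s,0))\in J\}$ has volume at least $c\operatorname{vol}J$.

*Proof.* Let $p_1,\dots,p_{k+1}$ be the vertices of a $k$-simplex in $\mathbb R^k\times\{0\}$ with barycenter $0$. If $\ell>n$, let $p_i=(0,\dots,0,1)$ for $i>n$. Define $d^0$ by $\nabla q_i(-d_i^0)=p_i$. All $d_i^0$ are nonzero.

Let $s$ be the vector $(q_i(x-d_i)-q_{k+1}(x-d_{k+1}))_{i\le k}$ minus its value at $(0,d^0)$. Let $\zeta$ consist of the last $n-k$ coordinates of $x$. Near $(0,d^0)$, the pair $(s,\zeta)$ is a $C^3$ coordinate system depending on $d$.

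The function $F=(k+1)^{-1}\sum_{i\le k+1}q_i(x-d_i)$ has zero gradient and positive definite Hessian in $x$ at $(0,d^0)$. So the same is true in the new coordinates. The equation $\partial_\zeta F=0$ therefore has a local $C^2$ solution $\zeta_0(s,d)$. Taylor's formula gives
$$F=F(s,\zeta_0,d)+\langle A(\zeta-\zeta_0),\zeta-\zeta_0\rangle,$$
where $A$ is a positive definite matrix function of class $C^1$. Put $w=A^{1/2}(\zeta-\zeta_0)$, and let $\Theta_d$ be the inverse of $x\mapsto(s,w)$.

For $i\le k+1$, the difference $q_i(x-d_i)-F$ is an affine function of $s$. Hence
$$q_i(x-d_i)=\psi_i(s,d)+|w|^2$$
with $C^1$ functions $\psi_i$. Put $\Gamma_d(s,s')=\max_{i\le k+1}(\psi_i(s',d)-\psi_i(s,d))$.

The vectors $a_i=\nabla_s\psi_i(0,d^0)$ are affinely independent and have sum zero. So $\max_i\langle a_i,e\rangle\ge4c_1>0$ for all unit vectors $e$. Shrink the domain so that $|\nabla_s\psi_i-a_i|\le c_1$. An index attaining $\Gamma_d(s,s+te)$, $t>0$, then has $\langle a_i,e\rangle\ge2c_1$, and its derivative in $t$ is at least $c_1$. This proves (i).

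If $\ell>n$, then $\partial_w\Theta_{d^0}(0,0)$ is a positive multiple of $(0,\dots,0,1)$. Thus $\partial_w\,q_i(\Theta_d-d_i)\ge c$ locally for $i>n$, which gives (ii).

Finally, take $g=\langle p_1-p_{k+1},\cdot\rangle$. At $(s,d)=(0,d^0)$, the function $g(\Theta_d(s,0))$ vanishes and its gradient in $s$ is $(1,0,\dots,0)$. This gives (iii) when $r$, and then $\Omega$, are small enough. □

## 3 Main results

First, we determine the gauges for which almost every problem is stable.

**Theorem 2.** The following statements are equivalent.

(i) All gauges $\gamma_i$, $i\in I$, are strictly convex.

(ii) For every nonempty closed $X$, there is a countable union of Lipschitz hypersurfaces in $\mathbb R^{n\ell}$ outside which $(\mathrm P_d)$ is stable and $SMS(d)$ is dense in $WMS(d)$.

(iii) For every nonempty closed $X$, $(\mathrm P_d)$ is stable for almost every $d$.

*Proof.* Assume (i). For a rational open ball $U$, let $\mathcal N_U$ be the set of $d$ such that $U$ meets $WMS(d)$ but contains no set $S(x,d)$. By Lemma 2, it suffices to cover each $\mathcal N_U$ by countably many Lipschitz hypersurfaces.

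Let $d\in\mathcal N_U$ and $x\in U\cap WMS(d)$. For each $y\in X\setminus U$, there is $i$ with $\gamma_i(y-d_i)\ge\gamma_i(x-d_i)$. Apply Lemma 3 with $u=x-d_i$ and $v=y-x$. We obtain $\eta>0$ such that $S(x,d')\subset U$ whenever
$$d_i'=d_i+t(x-d_i+\xi_i),\qquad0<t\le1,\quad|\xi_i|\le\eta,\quad i\in I.$$
Hence every point of $\mathcal N_U$ is the vertex of an open truncated circular cone which misses $\mathcal N_U$.

We conclude as in [3] and [12]. Choose the cones, up to translation, from a countable family. Divide $\mathcal N_U$ into countably many pieces, each having a common cone and diameter less than the length of that cone. Within a piece, the difference of two distinct points makes an angle bounded below with both directions of the axis. So each piece lies on the graph of a Lipschitz function. This proves (ii), and (ii) implies (iii).

Suppose now that the unit sphere of $\gamma_1$, say, contains a segment $[u,u']$ with $u\ne u'$. Take a linear function $g\le\gamma_1$ equal to $1$ on the segment, and let $X=\ker g$. Let $d_1$ be near $-u$, and let all other $d_i$ be near $u'-u$.

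Both $x=d_1-g(d_1)u$ and $y=d_1-g(d_1)u'$ minimize $\gamma_1(\cdot-d_1)$ on $X$. In particular, $x\in WMS(d)$. All other criteria strictly prefer $y$ to every point near $x$, so $x$ is not in the closure of $MS(d)$. The constant sequence in Definition 3 shows that $(\mathrm P_d)$ is not stable. This happens on an open set of parameters, so (iii) fails. □

Density in Theorem 2 cannot be replaced by the equality $SMS(d)=WMS(d)$ assumed in [6].

**Example 1.** In the Euclidean plane, let $X=(\mathbb R\times\{1\})\cup\{y\}$ with $y=(0,3/4)$. Let $d_1=(-1,0)$ and $d_2=(1,0)$. The point $x=(-1/4,1)$ is weak Pareto optimal. It is not Pareto optimal, since $y$ is equally far from $d_1$ and nearer to $d_2$. Such a point exists for every nearby $d$.

Without strict convexity, jumps can occur on a set of positive measure even when only the demand points move.

**Example 2.** Let $\gamma_1$ be the maximum norm on $\mathbb R^3$. Let $K\subset\mathbb R$ be a Cantor set of positive measure, and let $K'$ be the set of midpoints of its bounded gaps. Put
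$$X=\{(t,-t,w):t\in K\}\cup\{(t,-t,w):t\in K',\ w\ge1/2\}.$$
Let $d_1=(t-r,-t-r,s)$ with $t\in K$, $r$ near $1$ and $s$ near $0$. Let the other demand points be near $(t,-t,1/2)$. These parameters form a set of positive measure.

The point $x=(t,-t,0)$ is nearest to $d_1$, so $x\in WMS(d)$. If $t$ is replaced in $d_1$ by a nearby $t'\in K'$, then $(t',-t',1/2)$ strictly dominates all feasible points in a fixed neighborhood of $x$. Thus $WMS$ is not lower semicontinuous at $d$.

Next, we give the rate of stability.

**Theorem 3.** Assume that all gauges are regular.

(i) If $X\subset B(0,R)$ is compact, $\varepsilon>0$ and $0<\rho\le1/2$, then
$$\operatorname{vol}\{d:\|d\|\le R,\ \omega(d,\varepsilon)>2\rho\}\le C\varepsilon\Lambda(\rho),$$
where $C$ depends only on the gauges and $R$.

(ii) For every nonempty closed $X$ and almost every $d$,
$$\omega(d,\varepsilon)=O\Big(\big(\varepsilon\log^3(1/\varepsilon)\big)^{1/\beta}\Big)\qquad(\varepsilon\to0).$$
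Since $\beta\le n$, the mappings $MS$ and $WMS$ are Hölder continuous at almost every $d$ with every exponent less than $1/n$.

(iii) If $\ell\ge n$ and $X$ is compact with $N(\rho)=O(\rho^{-s})$ for some $s>0$, then the estimate in (ii) holds with $s$ in place of $\beta$.

*Proof.* Suppose that $\omega(d,\varepsilon)>2\rho$. There are $d',d''$ within $\varepsilon$ of $d$ and $x\in WMS(d')$ with $\operatorname{dist}(x,MS(d''))>2\rho$. Choose $z\in Z$ with $x\in X_z$. Then $MS(d'')\subset Y_z$, so Lemma 1 (i) gives $\Phi_z(d'')\le0$. On the other hand, $\Phi_z(d')\ge0$ because $x\in WMS(d')$. Hence $|\Phi_z(d)|\le b\varepsilon$, and (i) follows from Theorem 1.

For (ii), we may restrict $d$ to a bounded set and, by Lemma 1 (ii), assume that $X$ is compact. Put $\varepsilon_j=2^{-j}$ and $\rho_j=(j^32^{-j})^{1/\beta}$. Then $\varepsilon_j\Lambda(\rho_j)\le Cj^{-2}$ for large $j$. By the Borel–Cantelli lemma, almost every $d$ satisfies $\omega(d,\varepsilon_j)\le2\rho_j$ for all large $j$. Since $\omega(d,\cdot)$ is nondecreasing, (ii) follows. The same argument proves (iii). □

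Next, we show that the exponent is optimal when $\ell\ge n$. Recall that $\alpha=1/n$ in that case.

**Theorem 4.** Assume that all gauges are regular, and let $\chi$ be a positive function with $\chi(\varepsilon)=o(\varepsilon^\alpha)$ as $\varepsilon\to0$. Then there are a compact set $X$ and a nonempty open set $\Omega\subset\mathbb R^{n\ell}$ with the following property. For almost every $d\in\Omega$, there are $d^j\to d$ with $d^j\ne d$, and $x^j\in SMS(d)$, such that
$$\frac{\operatorname{dist}(x^j,WMS(d^j))}{\chi(\|d^j-d\|)}\to\infty.$$

*Proof.* Take $\Omega$, $g$ and $\Theta_d$ from Lemma 6. For $0<h_j\le4^{-j}$, put
$$\rho_j=h_j^{(n+k)/n},\qquad\varepsilon_j=2^jh_j^{2k+1}/j.$$
Then $\varepsilon_j\le h_j$ and $\varepsilon_j^\alpha=(2^j/j)^\alpha\rho_j$. Choose $h_j$ so small that $\chi(\varepsilon_j)\le\rho_j/j$.

Let $\Pi_j$ be independent Poisson point processes of intensity $\rho_j^{-n}$ in the disjoint slabs
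$$O_j=\{x\in B(0,1):2^{-j}<g(x)<2^{1-j}\}.$$
Put
$$X=\{x:|x|\le1,\ g(x)=0\}\cup\bigcup_{j\ge1}\Pi_j.$$
Almost surely each $\Pi_j$ is finite, and then $X$ is compact. Fix $d\in\Omega$ and a large $j$, and write $h,\rho,\varepsilon$ for $h_j,\rho_j,\varepsilon_j$.

(i) First, we choose disjoint cells. Let $L$ be a large constant. Apply Lemma 6 (iii) to the middle third of $(2^{-j},2^{1-j})$. In the resulting set we can choose $\asymp2^{-j}h^{-2k}$ points $s_\nu$ at mutual distances at least $2Lh^2$. The cells
$$P_\nu=\Theta_d\big(\{|s-s_\nu|<Lh^2,\ |w|<3h\}\big)$$
are disjoint and have volume $\asymp h^{n+k}=\rho^n$. Their $\rho$-neighborhoods lie in $O_j$, because $\rho\le h=o(2^{-j})$.

Fix a unit vector $e\in\mathbb R^{n-k}$, with $e=1$ if $n-k=1$. Let $A_\nu$ be the event that $\Pi_j\cap P_\nu$ consists of exactly two points $x=\Theta_d(s,w)$ and $y=\Theta_d(s',w')$, and that
$$|s-s_\nu|<h^2,\qquad|w-2he|<h/2,\qquad|w'|<h,$$
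$$0<\Gamma_d(s,s')+|w'|^2-|w|^2<c_2\varepsilon h.\tag{11}$$
These conditions imply $|y-x|\ge c_3h$, where $c_3>0$ depends only on the charts. We fix $0<c_2<\min\{1,ac_3\}$.

For fixed admissible $s,w,w'$, we have $h^2<|w|^2-|w'|^2<7h^2$. By Lemma 6 (i), the solutions $s'$ of (11) occupy, on each ray from $s$, an interval of length $\asymp\varepsilon h$ at distance $\asymp h^2$. They satisfy $|s'-s_\nu|<Lh^2$ if $L$ is large, and their volume is $\asymp\varepsilon h^{2k-1}$. So the admissible pairs $(x,y)$ have volume $\asymp\rho^{2n}\varepsilon/h$. The expected number of points in $P_\nu$ is bounded, and therefore
$$\mathbb P(A_\nu)\asymp\varepsilon/h,\qquad\sum_\nu\mathbb P(A_\nu)\asymp1/j.\tag{12}$$

(ii) Next, suppose that $A_\nu$ occurs. Consider the convex set
$$\{y'\in\mathbb R^n:q_i(y'-d_i)\le q_i(x-d_i),\ i\le k+1\}.$$
By Lemma 6 (i), its part in the image of the chart lies in a compact subset of $P_\nu$. Being connected, the whole set lies in $P_\nu$. By (11) it does not contain $y$. Hence $x\in SMS(d)$.

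Put
$$d_i'=d_i+\varepsilon\frac{y-x}{|y-x|},\qquad i\in I.\tag{13}$$
Strong monotonicity of $\nabla q_i$ gives
$$D_i(x,y,d')\le D_i(x,y,d)-a\varepsilon|y-x|.$$
For $i\le k+1$, the right side is negative by (11). For any remaining $i$, Lemma 6 (ii) gives $D_i(x,y,d)\le Ch^2-ch<0$. Thus $y$ strictly dominates $x$ at $d'$.

(iii) Finally, we isolate $x$. Let $A_\nu^*$ be the event that $A_\nu$ occurs and $\Pi_j$ has no point in $B(x,\rho)\setminus P_\nu$. Conditioning on the process in $P_\nu$ gives
$$\mathbb P(A_\nu^*)\ge\exp(-\operatorname{vol}B(0,1))\,\mathbb P(A_\nu).$$
Since $\rho=o(h)$, we have $X\cap B(x,\rho)=\{x\}$ on $A_\nu^*$. Consequently
$$\operatorname{dist}(x,WMS(d'))\ge\rho\ge j\,\chi(\|d'-d\|).\tag{14}$$
The events $A_\nu$ are independent. By Bonferroni's inequality and (12),
$$\mathbb P\Big(\bigcup_\nu A_\nu^*\Big)\ge\sum_\nu\mathbb P(A_\nu^*)-\Big(\sum_\nu\mathbb P(A_\nu)\Big)^2\ge\frac cj$$
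for large $j$. This union depends only on $\Pi_j$. By the second Borel–Cantelli lemma, it almost surely occurs for infinitely many $j$.

Thus, for each $d\in\Omega$, the following holds almost surely for infinitely many $j$: there are $x,y\in\Pi_j$ such that $x\in SMS(d)$, $X\cap B(x,\rho_j)=\{x\}$, and $y$ strictly dominates $x$ at the parameter (13). This property is jointly measurable in $d$ and the processes. By Fubini's theorem, some realization of $X$ has it for almost every $d\in\Omega$. The conclusion follows from (14), along the corresponding subsequence. □

Finally, we allow errors in the gauges and in the feasible region, as in [6].

**Theorem 5.** Assume that all $\gamma_i$ are regular and that $X$ is compact. Then almost every $d$ has the following property. Consider all problems with data $(X',\gamma_i',d')$ such that $\|d'-d\|\le\delta$, the closed set $X'$ is within Hausdorff distance $\delta$ of $X$, and $|\gamma_i'-\gamma_i|\le\delta$ on the Euclidean unit sphere. The gauges $\gamma_i'$ need not be regular. As $\delta\to0$, the Pareto and weak Pareto optimal solution sets of these problems are uniformly within Hausdorff distance
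$$O\Big(\big(\delta\log^3(1/\delta)\big)^{1/(\beta+1)}\Big)$$
of $WMS(d)$.

*Proof.* Restrict $d$ to a bounded set and let $\delta\le\rho\le1/2$. Each point of $X$ has a partner in $X'$ within distance $\delta$, and conversely. The squared criteria of partners differ by at most $C\delta$. Suppose that
$$|\Phi_z(d)|>C_2\delta/\rho\qquad\text{for all }z\in Z,\tag{15}$$
where $C_2$ is a sufficiently large constant.

Take two of the problems considered, and a weak Pareto optimal solution $x'$ of the first. Let $x\in X_z$ be its partner. Then $m(x,y,d)\ge-C\delta/\rho$ for all $y\in Y_z$, so (15) forces $\Phi_z(d)>C_2\delta/\rho$. Hence some $\hat x\in X_z$ satisfies $\max_iD_i(\hat x,y,d)>C_2\delta/2$ for all $y\in Y_z$.

In the second problem, every point which is at least as good as the partner of $\hat x$ therefore lies in $B(z,\rho+\delta)$. By Lemma 1 (i), the second problem has a Pareto optimal solution within $4\rho$ of $x'$. Either problem may be $(\mathrm P_d)$, so the Hausdorff distances in question are at most $4\rho$.

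By Theorem 1, (15) fails on a set of volume at most $C\delta\rho^{-\beta-1}\log(1/\rho)$. It remains to apply the Borel–Cantelli lemma with $\delta_j=2^{-j}$ and $\rho_j=(j^32^{-j})^{1/(\beta+1)}$. □

In Theorems 2 and 5, the exceptional set depends on the unperturbed region and gauges. For a family with a moving region $X(d)$ and moving gauges as in [6], the theorems apply at a parameter which is not exceptional for the data frozen at that parameter. This qualification is necessary.

**Example 3.** Take Euclidean gauges, a unit vector $e$, and a smooth function $\phi\ge0$ on $\mathbb R^n$ whose zero set is nowhere dense and has positive measure. Put
$$X(d)=\{d_1-e,\ d_1+(1+\phi(d_1))e\},$$
and let $d_2,\dots,d_\ell$ be near $d_1-e$. The second feasible point is weak Pareto optimal exactly when $\phi(d_1)=0$. So the weak Pareto optimal solution mapping of this family jumps on a set of positive measure.

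## 4 Conclusions

We studied the stability of multicriteria location problems over arbitrary closed feasible regions. First, Theorem 2 showed that strict convexity of the gauges is necessary and sufficient for almost everywhere stability over all such regions. Next, for regular gauges, Theorems 3 and 4 placed the critical Hölder exponent between $1/\beta$ and $\alpha$. It is exactly $1/n$ when $\ell\ge n$. Finally, Theorem 5 gave a rate for simultaneous errors in all the data, for regular gauges and a compact region.

For $2\le\ell<n$ the exact exponent is not determined here, although both bounds tend to $1/(2\ell-1)$ as $n\to\infty$. We do not claim that the logarithmic factor or the exponent in Theorem 5 is optimal. The $l_p$ norms with $1<p<\infty$ and $p\ne2$ are covered by Theorem 2, but they are not regular, and their optimal rates are not obtained.
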